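# CLASSIFICATION BASED ON A GAUSSIAN RANDOM FIELD WITH UNKNOWN SPATIAL COVARIANCE FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A new independent observation is to be assigned to one of two Gaussian classes, using a correlated training sample taken at $N$ sites in the plane. We show that the first-order expansion of the expected error regret for known spatial covariance can be attained when the covariance function is unknown and nonparametric. The sites are arbitrary, provided that their local density is bounded, the class sizes are comparable and the covariance matrix is well conditioned. The remainder is $O(N^{-1-\beta/(\beta+1)})$. Here $\beta=\min(\alpha,s)$ for covariances of smoothness $s\ge1$ and decay $|h|^{-2-\alpha}$, $\alpha\ne s$, and $\beta=1+\nu$ for finite-range covariances with variogram exponent $\nu\in(0,2]$. For the worst design and covariance, no classification rule has a remainder of smaller order.

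## 1. INTRODUCTION

Measurements at neighbouring sites tend to resemble each other, and the best way to weight them depends on how strong this resemblance is. It is described by the *spatial covariance function* $\Gamma(h)$ of the lag $h$ between two sites. Its main features are the jump at the origin (the *nugget effect*), the distance beyond which it vanishes (the *range*), and the growth of the *semivariogram* $\Gamma(0)-\Gamma(h)$ at small lags, see [2].

Usually $\Gamma$ is taken from a parametric model, such as the spherical or the exponential one. We use two nonparametric classes instead. In both, $\Gamma$ is a matrix-valued function on $R^2$, and the nugget is kept separately. A *cell* is a square $z+[0,1)^2$ with $z\in Z^2$, and $\langle z\rangle=1+|z|$.

The *smoothness class* $\mathcal H(\alpha,s)$ is defined for $\alpha>0$ and $s\ge1$. Put $m=\lceil s\rceil-1$. On the closed cell at $z$, every entry of $\Gamma$ has derivatives of orders $0,\dots,m$ bounded by $L\langle z\rangle^{-2-\alpha}$, and those of order $m$ are $(s-m)$-Hölder with the same constant. Only the nonzero lags between sampled sites will matter. Hence a covariance may be modified at other lags, for instance near the origin, to bring it into this class.

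The *variogram class* $\mathcal V(\nu)$ is defined for $0<\nu\le2$. It consists of the continuous positive definite functions with

$$\Gamma(h)=0\ \ (|h|>R),\qquad \operatorname{tr}\Gamma(0)\le L,\qquad \operatorname{tr}\big(\Gamma(0)-\Gamma(h)\big)\le L|h|^\nu .$$

To these classes we attach the numbers

$$\beta=\min(\alpha,s)\ \text{ for }\mathcal H(\alpha,s),\qquad \beta=1+\nu\ \text{ for }\mathcal V(\nu),\qquad K=\lceil N^{1/(\beta+1)}\rceil . \tag{1.1}$$

Under the conditions (A) of Section 3, and for $\alpha\neq s$, the worst-case cost of not knowing $\Gamma$ turns out to be of exact order $K/N^2$, whereas the regret itself is of order $1/N$. The exponents $s$ and $\nu$ enter because the sites may be irregular. A variogram exponent $\nu$ is worth as much as smoothness $1+\nu$, although for $\nu<1$ the covariance need not be Lipschitz.

## 2. CLASSIFICATION PROBLEM

An object belongs to the class $\Omega_l$ with known probability $\pi_l>0$, and its feature vector is then $N_p(\mu_l,\Sigma)$, $l=1,2$. Put

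$$\gamma=\ln\frac{\pi_1}{\pi_2},\qquad \Delta^2=(\mu_1-\mu_2)'\Sigma^{-1}(\mu_1-\mu_2)>0,\qquad z_l=-\frac\gamma\Delta+(-1)^l\frac\Delta2 .$$

The *plug-in rule* assigns $x$ to $\Omega_1$ when

$$\Big(x-\tfrac12(\hat\mu_1+\hat\mu_2)\Big)'\hat\Sigma^{-1}(\hat\mu_1-\hat\mu_2)+\gamma\ge0, \tag{2.1}$$

and is defined arbitrarily if $\hat\Sigma$ is singular. With the true parameters it is the Bayes rule, whose error rate is $P_B$. For any rule built from a training sample $T$, the *actual error rate* $P_A$ is the conditional probability, given $T$, of misclassifying a new object independent of $T$.

DEFINITION 2.1. The expected error regret of a rule is $EER=\mathbb E P_A-P_B$.

The *purpose* of this paper is to expand $EER$ without a parametric model for the spatial dependence, and to find the best possible order of the remainder. For independent observations, expansions go back to [3] and [4]. Šaltytė and Dučinskas [1] gave the first-order term, with a remainder $o(\cdot)$, for a known factorized covariance and uncorrelated classes. Unknown feature covariance matrices were admitted in [5] and [6], with the spatial correlation still known. Finitely many unknown covariance parameters were treated in [7], [8] and [9]. Some later papers also allow regression means, or a new observation correlated with $T$, which we do not consider.

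In time series, efficient regression with an unknown error spectrum is due to Hannan [10], and its higher-order behaviour was studied in [11]. For second-order minimax theory in a different semiparametric problem see [12]. We know of no earlier result of this kind that is uniform over irregular spatial designs or that bounds the remainder for all classification rules.

## 3. MAIN RESULTS

Let $D_1,D_2\subset R^2$ be disjoint sets of $N_1$ and $N_2$ sites, $N=N_1+N_2$. We observe $X_r=\mu_l+\epsilon_r$ at $r\in D_l$. Stacking all coordinates gives

$$T=F\mu+\epsilon,\qquad \epsilon\sim N(0,C),\qquad \mu=(\mu_1',\mu_2')'.$$

Each index $i\in\mathcal I$ of $T$ has a site $r_i$ and one of $2p$ *types* (class and coordinate), and $F$ is the incidence matrix of the types. We assume the following.

**(A)** $N_1,N_2\ge N/q$, and every cell contains at most $q$ sites. The eigenvalues of $C$ lie in $[a,b]$, $a>0$. Moreover, $\operatorname{cov}(X_r,X_r)=\Sigma$, and $\operatorname{cov}(X_r,X_t)=\Gamma_{lk}(r-t)$ for distinct $r\in D_l$, $t\in D_k$, where $\Gamma_{lk}$ are the $p\times p$ blocks of $\Gamma$.

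The covariance need not factorize, and the two samples may be correlated.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_\infty$ for the largest absolute row sum. A subscript $J\subset\mathcal I$ denotes restriction to $J$. Throughout, $N$ is large. Constants in $O(\cdot)$ and $\lesssim$ may depend on $p,q,a,b,\pi_1,\Sigma$, on the parameters of the class and, locally uniformly, on $\mu$. They depend neither on the sites nor on the particular $\Gamma$.

If $C$ were known, the maximum likelihood estimator of $\mu$ would be

$$\mu^*=W^*T,\qquad W^*=VF'C^{-1},\qquad V=(F'C^{-1}F)^{-1}.$$

Put $U_l=\Sigma^{-1/2}(\mu_l^*-\mu_l)$, $e=\Sigma^{-1/2}(\mu_1-\mu_2)/\Delta$ and $P=I-ee'$. With $\varphi$ the standard normal density, let $\kappa=\pi_1\varphi(z_1)/(2\Delta)=\pi_2\varphi(z_2)/(2\Delta)$. For $d=(d_1,d_2)$ and symmetric $\Theta$ define

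$$Q(d,\Theta)=\kappa\Big\{(z_1e'd_1-z_2e'd_2+\gamma e'\Theta e)^2+|P(d_1-d_2-\Delta\Theta e)|^2\Big\}.$$

The *asymptotic expected error regret* for known covariance is

$$AEER=\mathbb E\,Q(U,0). \tag{3.1}$$

It is a linear function of $V$ and has exact order $1/N$ under (A). The first lemma is a form of the calculation in [4].

**Lemma 3.1.** *For the rule (2.1) with $\hat\mu_l=\mu_l+\Sigma^{1/2}d_l$ and $\hat\Sigma=\Sigma^{1/2}(I+\Theta)\Sigma^{1/2}$,*

$$P_A-P_B=Q(d,\Theta)+Q_3(d,\Theta)+O(|d|^4+|\Theta|^4)$$

*for all $d,\Theta$, where $Q_3$ is a cubic form with bounded coefficients.*

*Proof.* Near $(d,\Theta)=0$, $P_A$ is a combination of two normal distribution functions with smooth arguments. It is also bounded everywhere. So we only have to identify its Taylor terms up to order two.

Take $\Sigma=I$ and write

$$x=\tfrac12(\mu_1+\mu_2)+(t-\gamma/\Delta)e+y,\qquad y\perp e. \tag{3.2}$$

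The Bayes discriminant function equals $\Delta t$. Linearizing (2.1) shows that the plug-in boundary is $t=t(y)$, where

$$-\Delta t(y)=z_1e'd_1-z_2e'd_2+\gamma e'\Theta e+y'(d_1-d_2-\Delta\Theta e)+O\big((|d|+|\Theta|)^2(1+|y|)\big). \tag{3.3}$$

We have $P_A-P_B=\mathbb E\int_0^{t(y)}f(t)\,dt$, where $y$ is standard normal on $e^\perp$ and $f(t)=\pi_1\varphi(z_1+t)-\pi_2\varphi(z_2+t)$. Since $f(0)=0$, $f'(0)=2\kappa\Delta^2$ and $f''$ is bounded, the leading term is $Q$. ■

The next lemma is a uniform version of Jaffard's theorem [13]. We prove it by the squaring device of [14].

**Lemma 3.2.** *Under (A), with $\Gamma$ in either class, $\|C_J^{-1}\|_\infty\lesssim1$ for every $J\subset\mathcal I$.*

*Proof.* Let $\theta=\min(1,\alpha/2)$ for $\mathcal H$ and $\theta=1$ for $\mathcal V$. For symmetric $B$ put $[B]=\max_i\sum_j|B_{ij}|(1+|r_i-r_j|)^\theta$. Subadditivity of the weight gives $[B^2]\le2[B]\,\|B\|_\infty$.

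Splitting a row at distance $x\ge1$ and using the Cauchy–Schwarz inequality gives $\|B\|_\infty\lesssim x\|B\|+x^{-\theta}[B]$. With $x^{1+\theta}=[B]/\|B\|$ we obtain

$$[B^2]\lesssim[B]^{2-\lambda}\|B\|^{\lambda},\qquad\lambda=\theta/(1+\theta).$$

Take $B=I-C_J/b$, so that $[B]\lesssim1$ and $\|B\|\le\varrho=1-a/(2b)$. The numbers $y_k=\varrho^{-2^k}[B^{2^k}]$ satisfy $y_{k+1}\lesssim y_k^{2-\lambda}$, so $\ln y_k\le \mathrm{const}\cdot(2-\lambda)^k$. Hence $\sum_k[B^{2^k}]\lesssim1$. The claim follows from $bC_J^{-1}=\prod_{k\ge0}(I+B^{2^k})$. ■

Let $Y=\Pi T=\Pi\epsilon$, $\Pi=I-F(F'F)^{-1}F'$, be the vector of residuals from the class averages. For the class $\mathcal H$ we estimate $C$ by a local polynomial version of Matheron's binned covariogram (see [2]). Indices with too much influence on the fit are deleted first.

**Lemma 3.3.** *Let (A) hold with $\Gamma\in\mathcal H(\alpha,s)$, $\alpha\ne s$, and put $\tau=K^{-\beta/(4s)}$. From the design, $\alpha$ and $s$ one can construct a set $J\subset\mathcal I$ with $\#(\mathcal I\setminus J)\lesssim K$, and finitely many symmetric matrices $S_k,A_k$, such that the $J\times J$ matrices*

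$$\hat C=\sum_k(Y'S_kY)A_k,\qquad B=\mathbb E\hat C-C_J$$

*satisfy, for all vectors $c$ and $y$,*

$$\Big|\sum_kc_kS_k\Big|\lesssim|c|,\qquad \Big\|\sum_kS_k^2\Big\|+\Big\|\sum_kA_k^2\Big\|+\|B\|\lesssim\tau, \tag{3.4}$$

$$|By|^2+\sum_k|A_ky|^2\lesssim K\max_iy_i^2. \tag{3.5}$$

*Proof.* We describe a smoother of accuracy $\eta\in[1/N,1]$ on a given set of indices, and then use it twice.

*Bins.* Put $\bar s=(\alpha+s)/2$, $M=\eta^{-1/\min(\alpha,\bar s)}$ and $a_z=\langle z\rangle^{-2-\alpha}$. Divide each cell with $\langle z\rangle\le M$ into $k_z^2$ equal squares, where $k_z=\lceil(M/\langle z\rangle)^{\bar s/s}\rceil$. Since $\bar s$ lies strictly between $\alpha$ and $s$, summation of powers gives

$$\sum_{\langle z\rangle\le M}k_z^2\lesssim\eta^{-2/\beta},\qquad \sum_{\langle z\rangle\le M}a_zk_z^{-s}+\sum_{\langle z\rangle>M}a_z\lesssim\eta. \tag{3.6}$$

A *bin* consists of the ordered pairs $x=(i,j)$ of two prescribed types whose lag $r_i-r_j\ne0$ lies in one small square. Rescale this square to $[0,1)^2$. Let $\phi_x$ be the vector of monomials of degree at most $m$ in the rescaled lag, with the constant first. Pairs with $r_i=r_j$ form separate bins, one for each pair of types, with $k_z=1$ and rescaled lag $0$.

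For a nonempty bin put

$$\Lambda=k_z^{2-2s}\operatorname{diag}(0,1,\dots,1),\qquad G=\sum_x(\phi_x\phi_x'+\Lambda),\qquad H_{xy}=\phi_x'G^{-1}\phi_y .$$

Thus $H$ is a ridge regression smoother, $0\le H\le I$ and $\operatorname{tr}H\le\dim\phi_x$.

*Deletion.* Let $\ell_i$ be the sum of $H_{xx}$ over all binned pairs containing $i$. As long as some $\ell_i>\tau$, delete that index and recompute.

To count the deletions, sum $\ln\det G+c_0\ln N$ over the nonempty bins. Since $\det(\phi_x\phi_x'+\Lambda)$ is a fixed power of $k_z$, we have $|\ln\det G|\lesssim\ln N$. Choose $c_0$ so that every summand lies between $\dim\phi_x$ and $2c_0\ln N$. If deleting $i$ changes $G$ to $G_1\neq0$, then

$$\ln\det G-\ln\det G_1\ge\operatorname{tr}G^{-1}(G-G_1)\ge\sum_{x\ni i}H_{xx}.$$

If the bin becomes empty, the lost summand is at least $\operatorname{tr}H$. So each deletion lowers the sum by at least $\tau$, and there are $O(\eta^{-2/\beta}\tau^{-1}\ln N)$ deletions. At the end,

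$$\max_i\ell_i\le\tau,\qquad\sum_i\ell_i\lesssim\eta^{-2/\beta}. \tag{3.7}$$

*The smoother.* For each bin take the columns $b_k$ of the matrix with rows $\phi_x'G^{-1/2}$. Regard $b_k$ as an $\mathcal I\times\mathcal I$ matrix supported on the bin, and put $S_k=(b_k+b_k')/2$. Then $\hat C^\eta=\sum_k(Y'S_kY)S_k$ is obtained by applying $H$ to the products $Y_iY_j$ and symmetrizing. The bins are disjoint and $H\le I$, so $|\sum c_kS_k|\le|c|$.

A matrix whose lags lie in one cell has $O(1)$ nonzero entries in each row and column. Also $\sum_kb_k(x)^2=H_{xx}$. The Cauchy–Schwarz inequality therefore gives

$$\sum_k|S_ky|^2\lesssim\sum_j\ell_jy_j^2, \tag{3.8}$$

and this remains true if some entries of the $S_k$ are replaced by zeros.

*Bias.* We have $\mathbb EYY'=C+C^\circ$, where the entries of $C^\circ$ are $O(1/N)$ because $\|C\|_\infty\lesssim1$. There are $O(NM^2)$ binned pairs. So $C^\circ$ contributes to the bias a matrix $B^\circ$ with $|B^\circ|\lesssim\eta^{-1/\beta}N^{-1/2}$.

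Now consider the smoother applied to $C$. It is exact on the bins with $r_i=r_j$. On any other bin, Taylor's formula gives $C_x=\phi_x'c+O(a_zk_z^{-s})$, where the nonconstant coefficients of $c$ are $O(a_z/k_z)$. The fitted vector $\hat c$ minimizes the bin average of $(C_x-\phi_x'\hat c)^2+\hat c'\Lambda\hat c$. Comparison with $c$ shows that this minimum is $O(a_z^2k_z^{-2s})$.

Hence the root mean square error in the bin is $O(a_zk_z^{-s})$, and the nonconstant coefficients of $\hat c$ are $O(a_z/k_z)$. Both $C_x$ and the fit then oscillate by $O(a_z/k_z)$, so the largest error is $O(a_z/k_z)$.

For $\langle z\rangle>M$ the estimate is zero and the error is $O(a_z)$. Sum over the cells, using (3.6) and Hölder's inequality. On the retained indices, the bias is $B^\circ+B^\eta$, where the vector $v$ of absolute row sums of $B^\eta$ satisfies

$$\max_iv_i\lesssim\eta^{1/s},\qquad|v|\lesssim\eta\sqrt N. \tag{3.9}$$

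*Two levels.* Apply the construction to $\mathcal I$ with $\eta_0=K^{-\beta/4}$, retaining $J$. Then apply it to $J$ with $\eta_1=K^{-\beta/2}$, retaining $J_1$. Note that $\eta_0^{1/s}=\tau$, $N\eta_1^2\asymp K$ and $K^{-1/2}\le\tau^2$. Therefore

$$\#(\mathcal I\setminus J)\lesssim K^{1/2}\tau^{-1}\ln N\lesssim K,\qquad\#(J\setminus J_1)\lesssim K\tau^{-1}\ln N .$$

Let $\hat C$ equal $\hat C^{\eta_1}$ on $J_1\times J_1$ and $\hat C^{\eta_0}$ on the rest of $J\times J$. Thus $A_k$ is the restriction of $S_k$ to $J\times J$, with the block $J_1\times J_1$ set to zero if $S_k$ belongs to the level $\eta_0$.

The bounds on $S_k$ and $A_k$ follow from (3.7) and (3.8). The bound on $\|B\|$ follows from (3.9) and $|B^\circ|\lesssim\sqrt{K/N}\lesssim\tau$. The same estimates give (3.5) for $B^{\eta_1}$ and for both matrices $B^\circ$.

It remains to treat the part of $B^{\eta_0}$ outside $J_1\times J_1$. Its absolute row sums are $O(\tau)$, and by symmetry their total is $O(\tau\,\#(J\setminus J_1))$. The sum of their squares is thus $O(K\tau\ln N)=O(K)$. ■

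We seek an estimator of the form $\hat\mu=W(Y)T$, with $W(Y)F=I$ and $W(-Y)=W(Y)$, such that

$$\mathbb E|\hat\mu-\mu^*|^2\lesssim K/N^2,\qquad\mathbb E|\hat\mu-\mu^*|^4\lesssim N^{-2}. \tag{3.10}$$

For the class $\mathcal H$ take

$$\hat\mu=(F_J'\hat C^{-1}F_J)^{-1}F_J'\hat C^{-1}T_J \tag{3.11}$$

if the eigenvalues of $\hat C$ lie in $[1/N,N]$, and the class averages otherwise.

**Lemma 3.4.** *Under the conditions of Lemma 3.3, the estimator (3.11) satisfies (3.10).*

*Proof.* Write $\epsilon=C^{1/2}Z$ with $Z$ standard normal. Put $G_k=C^{1/2}\Pi S_k\Pi C^{1/2}$ and $\xi_k=Z'G_kZ-\operatorname{tr}G_k$. Then

$$\mathcal E=\hat C-C_J=B+\sum_k\xi_kA_k,$$

and the $G_k$ inherit the bounds (3.4) of the $S_k$.

Let $\nabla^*v=Z'v-\operatorname{div}v$ be the adjoint of the gradient in Gaussian $L^2$. By the Hermite expansion, $\nabla$ and $\nabla^*$ have norms at most $\sqrt{g+1}$ on vector-valued polynomials of degree at most $g$. On such polynomials the $L^k$ norms, $2\le k<\infty$, are equivalent with constants free of the dimension [15, Ch. 5]. All degrees below are bounded.

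*Multiplication by $\mathcal E$.* For a scalar polynomial $y$, direct differentiation gives

$$\xi_ky=(\nabla^*)^2(G_ky)+2\nabla^*(G_k\nabla y)+\operatorname{tr}(G_k\nabla^2y).$$

Apply this coordinatewise to $\sum_k\xi_kA_ky$, with $y$ a vector polynomial. The first term has squared $L^2$ norm $\lesssim\mathbb E\sum_k|A_ky|^2$. For the second use

$$\Big\|\sum G_k\otimes A_k\Big\|\le\Big\|\sum G_k^2\Big\|^{1/2}\Big\|\sum A_k^2\Big\|^{1/2}\lesssim\tau .$$

For the third use $|\sum A_ky_k|^2\lesssim\tau\sum|y_k|^2$ and $\sum_k|\operatorname{tr}(G_k\nabla^2y)|^2\lesssim|\nabla^2y|^2$. For constant $y$ only the first term is present. Hence

$$\mathbb E|\mathcal Ey|^2\lesssim\tau\,\mathbb E|y|^2,\qquad\mathbb E|\mathcal Ew|^2\lesssim K, \tag{3.12}$$

where $w$ is any column of $C_J^{-1}F_J$. The entries of $w$ are bounded by Lemma 3.2.

*Dependence between weights and data.* We claim that for each fixed $j\ge1$,

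$$\mathbb E(\epsilon_J'u_j)^2\lesssim K,\qquad u_j=(C_J^{-1}\mathcal E)^jw. \tag{3.13}$$

Extend $u_j$ by zeros and put $v=C^{1/2}u_j$. Regard $v$ as a polynomial of degree $j$ in formal variables $\xi_k$, with partial derivatives $\partial_k$. By the chain rule, $\operatorname{div}v=Z'\mathcal Lv$, where $\mathcal Lv=2\sum_kG_k\partial_kv$. Since $\mathcal L$ lowers the degree, iteration gives

$$\epsilon_J'u_j=Z'v=\sum_{i=0}^j\nabla^*(\mathcal L^iv).$$

By (3.4),

$$|\mathcal L^iv|^2\lesssim\tau^i\sum_{k_1,\dots,k_i}|\partial_{k_1}\cdots\partial_{k_i}u_j|^2 .$$

Each derivative is a sum of boundedly many products, obtained from $u_j$ by replacing $i$ of the factors $\mathcal E$ with $A_{k_1},\dots,A_{k_i}$ in some order. Sum the squared $L^2$ norm of one such product over $k_1,\dots,k_i$, and remove its factors from the left. By (3.4), (3.5) and (3.12), each removal contributes a factor $O(\tau)$, except the last, which contributes $O(K)$. This proves (3.13).

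*Inversion.* By (3.12), $\mathbb E\operatorname{tr}\mathcal E^{2j}\lesssim N\tau^j$ for every fixed $j$. Since $\tau$ decays like a power of $N$, the probability that $\|\mathcal E\|>\tau^{1/4}$ decays faster than any power of $N$. As $|\hat\mu-\mu|\le N^{O(1)}|\epsilon|$ always, this event is negligible.

On its complement, the eigenvalues of $\hat C$ lie in $[a/2,2b]$, and for a fixed large $j_0$,

$$\hat C^{-1}F_J=\sum_{j=0}^{j_0}(-C_J^{-1}\mathcal E)^jC_J^{-1}F_J+O(1/N).$$

Let $\mu^J$ be (3.11) with $C_J$ in place of $\hat C$. Then

$$\hat\mu-\mu^J=(F_J'\hat C^{-1}F_J)^{-1}F_J'(\hat C^{-1}-C_J^{-1})\big\{\epsilon_J-F_J(\mu^J-\mu)\big\}.$$

The first factor is $O(1/N)$. By (3.13), $F_J'(\hat C^{-1}-C_J^{-1})\epsilon_J$ has $L^4$ norm $O(\sqrt K)$ on this event. The $L^8$ norms of $|(\hat C^{-1}-C_J^{-1})F_J|\lesssim|\mathcal EC_J^{-1}F_J|$ and of $|F_J(\mu^J-\mu)|$ are $O(\sqrt K)$ and $O(1)$. So $\hat\mu-\mu^J$ has $L^4$ norm $O(\sqrt K/N)$.

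*Deleted indices.* The vector $\mu^J-\mu^*$ is centred Gaussian with covariance $V^J-V$, where $V^J=(F_J'C_J^{-1}F_J)^{-1}$. For a unit vector $c$ and $u=C^{-1}Fc$,

$$c'\big(V^{-1}-(V^J)^{-1}\big)c=\min_{\operatorname{supp}y\subset J}(y-u)'C(y-u)\lesssim\#(\mathcal I\setminus J)\lesssim K$$

by Lemma 3.2. Hence $\|V^J-V\|\lesssim K/N^2$, and (3.10) follows. ■

For the class $\mathcal V$ we average over candidate covariance matrices, with tempered likelihood weights as in [16]. Consider expansions of the entries of $\Gamma(h)$, $|h|\le R$, in the functions $\cos(\omega_k'h)$ and $\sin(\omega_k'h)$, where $\omega_k=\pi k/(2R)$, $k\in Z^2$. Label the real coefficients by $\iota$, and let $k(\iota)$ be the corresponding frequency. The entries of $\Sigma$ are counted as further coefficients, with $k(\iota)=0$.

A *candidate* $j$ consists of positive integers $K_1,i$ and a finitely supported integer array $(n_\iota)$. The coefficients $2^{-i}n_\iota$ define a matrix on $\mathcal I\times\mathcal I$, with zeros at distances greater than $R$. Let $C^{(j)}$ be its Frobenius projection onto the convex set of symmetric matrices that have these zeros and have eigenvalues in $[a,b]$. Give the candidate the weight

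$$\varpi_j=2^{-K_1-i}\prod_\iota\frac{(1+1/x_\iota)^{-|n_\iota|}}{1+2x_\iota},\qquad x_\iota=\frac{K_1^2}{\langle k(\iota)\rangle^4}.$$

These weights sum to at most one. Let $p_j$ be the density of $Y$ on the range of $\Pi$ when the covariance is $C^{(j)}$, and let $W_j$ be $W^*$ computed from $C^{(j)}$. With $\lambda=a/(2b)$, put

$$\hat\mu=\sum_j\hat\varpi_jW_jT,\qquad\hat\varpi_j=\frac{\varpi_jp_j(Y)^\lambda}{\sum_k\varpi_kp_k(Y)^\lambda}. \tag{3.14}$$

This estimator uses $a$, $b$ and $R$, but neither $\nu$ nor $L$. We do not claim that it can be computed quickly.

**Lemma 3.5.** *Under (A) with $\Gamma\in\mathcal V(\nu)$, the estimator (3.14) satisfies (3.10).*

*Proof.* *A good candidate exists.* By Bochner's theorem, the Fourier coefficients $f_k$ of $\Gamma$ on $[-2R,2R]^2$ are nonnegative Hermitian matrices. By Fejér's theorem, $\sum\operatorname{tr}f_k=\operatorname{tr}\Gamma(0)\le L$. On this square,

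$$\sum_k(1-\cos\omega_k'h)\operatorname{tr}f_k\le L|h|^\nu .$$

Averaging over $h\in[-R/t,R/t]^2$ gives $\sum_{|k|\ge t}\operatorname{tr}f_k\lesssim t^{-\nu}$ for $t\ge1$. So the true coefficients $c_\iota$ satisfy

$$\sum_{\langle k(\iota)\rangle\ge t}|c_\iota|\lesssim t^{-\nu}.$$

We now use Maurey's random approximation argument (see [17]). Take $K_1=K$ and $\delta=2^{-i}\asymp K^{-1-\nu/2}$. Round the numbers $c_\iota/\delta$ to neighbouring integers $n_\iota$, independently and without bias. Then $\mathbb E|n_\iota|=|c_\iota|/\delta$, so the array is almost surely finitely supported. Also $\operatorname{var}(\delta n_\iota)\le\min(\delta^2,\delta|c_\iota|)$.

There are $O(N)$ entries within the range, and the projection does not increase the distance to $C$. Splitting the frequencies at $\sqrt K$, we get

$$\mathbb E|C^{(j)}-C|^2\lesssim N(K\delta^2+\delta K^{-\nu/2})\lesssim K .$$

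Moreover, $\sum_\iota\ln(1+2x_\iota)\lesssim K$, and

$$\mathbb E\sum_\iota|n_\iota|\ln(1+1/x_\iota)\lesssim K\sum_{t=1,2,4,\dots}(t^2/K)^{-\nu/2}\ln(1+t^4/K^2)\lesssim K .$$

Hence some candidate $j_0$ has $|C^{(j_0)}-C|^2+\ln(1/\varpi_{j_0})\lesssim K$.

*The weights concentrate.* This step follows [16]. Let $p_*$ be the true density of $Y$, and put $\mathcal D_j=-\ln\mathbb E(p_j/p_*)^\lambda$. Two applications of Jensen's inequality give

$$0\ge\mathbb E\ln\sum_j\varpi_j(p_j/p_*)^\lambda \exp(\mathcal D_j)\ge\ln\varpi_{j_0}-\lambda\,\mathbb E\ln\frac{p_*}{p_{j_0}}+\mathbb E\sum_j\hat\varpi_j\mathcal D_j .$$

Let $x\in[a/b,b/a]$ run over the eigenvalues of the candidate covariance of $Y$ relative to the true one. Then

$$\mathcal D_j=\tfrac12\sum\{\ln(\lambda+(1-\lambda)x)-(1-\lambda)\ln x\},\qquad \mathbb E\ln\frac{p_*}{p_j}=\tfrac12\sum(\ln x+1/x-1).$$

Both are comparable with $\sum(x-1)^2\asymp|\Pi(C^{(j)}-C)\Pi|^2$. The last quantity differs from $|C^{(j)}-C|^2$ by $O(1)$, because $I-\Pi$ has rank $2p$. Thus

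$$\mathbb E\sum_j\hat\varpi_j|C^{(j)}-C|^2\lesssim K. \tag{3.15}$$

*The weights may be treated as independent of the data.* Draw a candidate $\hat\jmath$ with probabilities $\hat\varpi_j$. As a function of $\epsilon$, $p_j(Y)$ is proportional to $\exp(-\epsilon'O_j\epsilon/2)$ with $0\le O_j\le I/a$. Therefore

$$\ln\sum_k\varpi_kp_k(Y)^\lambda+\frac{\lambda|\epsilon|^2}{2a}$$

is convex in $\epsilon$, being the logarithm of a sum of exponentials of convex functions. Given $\hat\jmath=j$, the negative log-density of $\epsilon$ equals, up to a constant, this function plus $\epsilon'(C^{-1}+\lambda O_j-\lambda I/a)\epsilon/2$. The matrix here is at least $I/(2b)$.

So the conditional density is even and is a log-concave multiple of the $N(0,2bI)$ density. By [18, Theorem 5.1], the central absolute moments of order at least one of a linear functional under such a density do not exceed the Gaussian ones. Hence

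$$\mathbb E\big(|(W_j-W^*)\epsilon|^k\mid\hat\jmath=j\big)\lesssim|W_j-W^*|^k,\qquad k=2,4. \tag{3.16}$$

Clearly $|W_j-W^*|\lesssim N^{-1/2}$. Also, with $\tilde C=C^{(j)}$,

$$W_j-W^*=(F'\tilde C^{-1}F)^{-1}F'C^{-1}(C-\tilde C)\tilde C^{-1}(I-FW^*).$$

The entries of $C^{-1}F$ are bounded by Lemma 3.2, and $C-\tilde C$ has $O(1)$ nonzero entries in each row. So $|W_j-W^*|\lesssim|C^{(j)}-C|/N$. Finally, $\hat\mu-\mu^*=\mathbb E((W_{\hat\jmath}-W^*)\epsilon\mid\epsilon)$, and (3.10) follows from (3.15), (3.16) and Jensen's inequality. ■

**Theorem 3.1.** *Let (A) hold. Use the estimator (3.11) if $\Gamma\in\mathcal H(\alpha,s)$, $\alpha\ne s$, and the estimator (3.14) if $\Gamma\in\mathcal V(\nu)$. The following expansions hold uniformly over the designs and over the class.*

*(i) If $\Sigma$ is known and $\hat\Sigma=\Sigma$, the rule (2.1) has*

$$EER=AEER+O\big(N^{-1-\beta/(\beta+1)}\big). \tag{3.17}$$

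*(ii) If $\hat\Sigma=N^{-1}\sum_rY_rY_r'$ is the pooled sample covariance matrix, then (3.17) holds with the additional term*

$$\frac\kappa{N^2}\sum_{r,t}\Big\{2\gamma^2(e'M_{rt}e)^2+\Delta^2\big[(e'M_{rt}e)\operatorname{tr}(PM_{rt})+e'M_{rt}PM_{rt}e\big]\Big\}, \tag{3.18}$$

*where $M_{rt}=\Sigma^{-1/2}\operatorname{cov}(X_r,X_t)\Sigma^{-1/2}$ and the sum is over all ordered pairs of sites, including $r=t$.*

*Proof.* In Lemma 3.1 we have $d=U+\Xi$, where $\Xi$ is the standardized form of $\hat\mu-\mu^*=(W(Y)-W^*)Y$. Since $W^*C\Pi=0$, the vector $U$ is independent of $Y$, and hence of $(\Xi,\Theta)$. This is the decomposition of Kackar and Harville [19].

Under $\epsilon\to-\epsilon$, the vector $d$ changes sign and $\Theta$ does not. So all terms of odd degree in $d$ have mean zero, and

$$\mathbb EQ(d,\Theta)=AEER+\mathbb EQ(\Xi,0)+\mathbb EQ(0,\Theta).$$

By (3.10), $\mathbb EQ(\Xi,0)\lesssim K/N^2$ and $\mathbb E|d|^4\lesssim N^{-2}$. With $\Theta=0$ this proves (i).

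In (ii), the entries of $\hat\Sigma$ are quadratic forms in $\epsilon$ whose matrices have norm $O(1/N)$. Their joint cumulants of order $k\ge2$ are therefore $O(N^{1-k})$, while $\mathbb E\Theta=O(1/N)$. So the third and fourth moments of the entries of $\Theta$ are $O(N^{-2})$. The terms of $Q_3$ that are quadratic in $d$ have means bounded by a constant times

$$\mathbb E|U|^2\,|\mathbb E\Theta|+(\mathbb E|\Xi|^2)^{1/2}(\mathbb E|\Xi|^4\,\mathbb E|\Theta|^4)^{1/4}\lesssim K/N^2 .$$

The entries of $\hat\Sigma-N^{-1}\sum_r\epsilon_r\epsilon_r'$ are quadratic forms of bounded rank and norm $O(1/N)$. Replacing $Y_r$ by $\epsilon_r$ thus changes $\mathbb EQ(0,\Theta)$ by $O(N^{-2})$. After this replacement, the formula for Gaussian fourth moments gives (3.18). ■

**Corollary 3.1.** *Let the classes be uncorrelated, with factorized covariance matrices $C_l\otimes\Sigma$, and put $c_l=\mathbf 1'C_l^{-1}\mathbf 1$. Then*

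$$AEER=\sum_{l=1}^2\frac{\pi_l\varphi(z_l)}{2\Delta c_l}\,(z_l^2+p-1). \tag{3.19}$$

*If $\Sigma$ and the nonsingular matrices $C_l$ are known, the rule based on $\mu^*$ has $EER=AEER+O(\min(c_1,c_2)^{-2})$ for every design, without assumption (A).*

Both claims follow from (3.1) and Lemma 3.1, since $U_1,U_2$ are independent and $U_l\sim N(0,I/c_l)$.

Formula (3.19) is the leading term of [1, Theorem 3.1], except that the denominator is printed there with $4$ in place of $2$. The constant can be checked for $p=1$, $\Sigma=1$, $\pi_1=\pi_2$. A threshold error $t$ then costs $\Delta\varphi(\Delta/2)t^2/4$ to leading order, and $\mathbb Et^2=(1/c_1+1/c_2)/4$, in agreement with (3.19).

We now show that the remainder in (3.17) cannot be reduced, even in the model of [1].

**Theorem 3.2.** *Let $\Sigma=I$ be known, and let $q\ge2$, $a\le1/2$, $b\ge2$, $R\ge3$, $L>0$. Fix a class $\mathcal H(\alpha,s)$ or $\mathcal V(\nu)$, and a closed ball $\mathcal U$ of positive radius on which $\mu_1\ne\mu_2$. There is $c>0$ such that, for every large even $N$, one can find a design and a finite family of correlation functions $\rho$ on $R^2$ with the following properties. The factorized model with uncorrelated classes and common correlation function $\rho$ satisfies (A) with $\Gamma$ in the given class, and every classification rule has*

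$$\sup_{\mu\in\mathcal U,\ \rho}(EER-AEER)\ge c\,N^{-1-\beta/(\beta+1)} .$$

*Proof.* The set $D_2$ will be a distant translate of $D_1$, each with $n=N/2$ sites. Let $C_\rho$ be their common correlation matrix, $c_\rho=\mathbf 1'C_\rho^{-1}\mathbf 1$ and $w_\rho=C_\rho^{-1}\mathbf 1/c_\rho$. Let $\rho$ be uniform on the family. Given $\rho$, let $\zeta^1,\dots,\zeta^{2p}$ be independent $N(0,C_\rho)$ vectors. We shall choose the design and the family so that every function $\hat t$ of these vectors satisfies

$$\Pr\big(|\hat t-w_\rho'\zeta^1|\ge c\sqrt K/N\big)\ge c. \tag{3.20}$$

*Reduction to (3.20).* Give $\mu$ an independent prior $N(\mu^\circ,I/\ln^2N)$, where $\mu^\circ$ is the centre of $\mathcal U$. Its mass outside $\mathcal U$ is $O(N^{-2})$. Given $T$ and $\rho$, a new observation from $\Omega_l$ has the density $\bar p_l$ of $N(\tilde\mu_l,(1+v)I)$, where

$$v=(c_\rho+\ln^2N)^{-1},\qquad\tilde\mu=\mu^*-v\ln^2N\,(\mu^*-\mu^\circ).$$

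The best rule that knows $\rho$ is therefore (2.1) with parameters $\tilde\mu$ and $(1+v)I$. Call it $d_\rho$. By Lemma 3.1, its regret is $AEER+O(N^{-2}\ln^4N)$, uniformly in $\mu\in\mathcal U$ and $\rho$.

The prior mean of the regret of any rule $d$ exceeds that of $d_\rho$ by $\mathbb E\mathcal R$, where

$$\mathcal R=\int_{\{d\ne d_\rho\}}|\pi_1\bar p_1-\pi_2\bar p_2|\,dx .$$

Since $K/\ln^4N\to\infty$, it suffices to show that $\mathbb E(\mathcal R\mid\mu)\gtrsim K/N^2$ on $\mathcal U$.

Fix $\mu\in\mathcal U$ and use the coordinates (3.2) on the cylinder $|t|,|y|\le1$. With probability tending to one, the boundary of $d_\rho$ is an affine graph $t=t(y)$ with $|t(y)|<1$ there, and the integrand of $\mathcal R$ is $\gtrsim|t-t(y)|$ on the cylinder.

Let $(1+\hat t)/2$ be the fraction of the cylinder that $d$ assigns to $\Omega_2$. For $d_\rho$ this fraction is $(1+t(0))/2$. If the two rules disagree on a set of length $\ell(y)$ above $y$, then, averaging over $|y|\le1$,

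$$\mathcal R\gtrsim\operatorname{ave}\ell(y)^2\ge(\operatorname{ave}\ell(y))^2\ge(\hat t-t(0))^2 .$$

By (3.3), $-\Delta t(0)=z_1e'U_1-z_2e'U_2+O_P(N^{-1}\ln^2N)$. An orthogonal transformation of the $2p$ noise vectors turns the main term into $(z_1^2+z_2^2)^{1/2}w_\rho'\zeta^1$. As $\mu$ is fixed, $\hat t$ is a function of the noise. So (3.20) gives the required bound.

For the constructions, take a smooth even $\psi\ge0$ supported in $|h|\le1/2$, with $\int\psi^2=1$. Then $\Psi=\psi*\psi$ is positive definite, is supported in $|h|\le1$, and has $\Psi(0)=1$. Put $\vartheta=c_*K^{-\beta/2}\asymp c_*\sqrt{K/N}$, where $c_*$ is a small constant.

*The case $\mathcal H(\alpha,s)$ with $\beta=\alpha$.* Let $\lfloor\sqrt{n/2}\rfloor^2$ sites fill a square of $Z^2$. Place each remaining site farther than $\sqrt K$ from all others. For $h\ne0$ put

$$\rho_0(h)=0,\qquad\rho_1(h)=\vartheta K^{-1}\Psi(h/\sqrt K).$$

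Both are correlation functions with a nugget, and both belong to the class if $c_*$ is small.

We have $|C_{\rho_1}-I|^2\lesssim N\vartheta^2/K\lesssim c_*^2$. By Pinsker's inequality, the two laws of the noise are within $1/4$ in total variation when $c_*$ is small.

The nonnegative matrix $C_{\rho_1}-I$ has row sums of exact order $\vartheta$ on the square and zero elsewhere. By the Neumann series, $n-c_{\rho_1}\asymp n\vartheta$. The isolated sites have weights $1/n$ and $1/c_{\rho_1}$ under the two models, so

$$|w_{\rho_1}-w_{\rho_0}|\gtrsim\vartheta/\sqrt n\asymp\sqrt K/N .$$

For small $c$, the two targets in (3.20) thus differ by at least $2c\sqrt K/N$ with probability at least $3/4$ under $\rho_0$. The two error probabilities then sum to at least $3/4-1/4$, which proves (3.20).

*The cases $\mathcal H(\alpha,s)$ with $\beta=s$, and $\mathcal V(\nu)$.* Choose $\delta\asymp K^{-1/2}$ and points $h_1,\dots,h_K$, at least $3\delta$ apart, in the disc of radius $1/4$ about $(2,0)$. Put $\psi_\delta(x)=\delta^{-1}\psi(x/\delta)$. For signs $\sigma_k=\pm1$ define

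$$\chi(x)=\sqrt\vartheta\,\Big\{K^{1/4}\psi_\delta(x)+K^{-1/4}\sum_k\sigma_k\psi_\delta(x-h_k)\Big\},\qquad g(h)=\int\chi(x)\chi(x+h)\,dx .$$

The function $g$ is positive definite and vanishes for $|h|>3$. Since $\beta\ge1$, we have $g(0)=2\vartheta\sqrt K\le2c_*$. So $\rho(h)=g(h)$ for $h\ne0$, $\rho(0)=1$, defines a correlation function. For $|h|\ge1$,

$$g(h)=\vartheta\sum_k\sigma_k\Big\{\Psi\Big(\frac{h-h_k}\delta\Big)+\Psi\Big(\frac{h+h_k}\delta\Big)\Big\}.$$

If $\beta=s$, the right side belongs to $\mathcal H(\alpha,s)$, because the supports are disjoint and $\vartheta\lesssim c_*\delta^s$. If $\beta=1+\nu$, then $gI_{2p}\in\mathcal V(\nu)$, because

$$g(0)-g(h)=\tfrac12\int(\chi(x+h)-\chi(x))^2dx\lesssim c_*\delta^\nu\min(1,|h|^2/\delta^2)\le c_*|h|^\nu .$$

The design has $K$ groups. Group $k$ consists of $n_0=\lfloor n/(4K)\rfloor$ pairs of sites at lag $h_k$, and the remaining sites are single. Different pairs and single sites are more than $3$ apart. The correlation within a pair of group $k$ is $\sigma_k\vartheta$.

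Let $Z_k$ be the sum of the coordinates of $\zeta^1$ over group $k$, and $Z_0$ the sum over the single sites. Then

$$w_\rho'\zeta^1=\frac1{c_\rho}\Big(Z_0+\sum_{k=1}^K\frac{1-\sigma_k\vartheta}{1-\vartheta^2}Z_k\Big),\qquad c_\rho=\bar c-\frac{2n_0\vartheta}{1-\vartheta^2}\sum_k\sigma_k,$$

where $\bar c\asymp N$ is nonrandom. Replacing $c_\rho$ by $\bar c$ causes an error $O_P(1/N)$. Since $\vartheta\asymp\sqrt{K/N}$, it remains to show that, with probability bounded below, any estimator misses $\sum\sigma_kZ_k$ by at least $c\sqrt N$.

Given the noise, the signs are independent. Call group $k$ *good* if $|Z_k|\ge\sqrt{n_0}$ and the conditional probability of $\sigma_k=1$ lies in $[1/4,3/4]$. The first condition has probability greater than $0.3$. The second fails with probability at most twice the total variation distance between the two laws of the group, which is $O(\vartheta\sqrt{n_0})=O(c_*)$. The groups are independent, so for small $c_*$ at least $K/10$ of them are good with probability tending to one.

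We apply the Kolmogorov–Rogozin inequality [20]. It states that if $k$ terms of a sum of independent variables each put mass at most $3/4$ on every interval of length $\ell$, then the sum puts mass $O((1+x)/\sqrt k)$ on every interval of length $x\ell$. Take $\ell=\sqrt{n_0}$. On the event just described, the conditional probability that $\sum\sigma_kZ_k$ lies within $c\sqrt N$ of a given value is $O(c+K^{-1/2})$. For small $c$ this is below $1/2$, and (3.20) follows. ■

The lower bound concerns the worst design, and particular designs may allow a smaller remainder. On the boundary $\alpha=s$ the exact order is not determined here. There Theorem 3.2 holds with $\beta=\alpha$, while Theorem 3.1, applied with a smaller $\alpha$, gives every $\beta<\alpha$.

## 4. EXAMPLE

Consider the factorized model with comparable class sizes, sites at mutual distances of at least one, and a positive nugget effect. The nugget bounds the eigenvalues of $C$ from below, and summability of the correlations bounds them from above. So (A) holds for every model in Table 1. In the last row, $w_\nu(h)=\sum_{k\ge0}2^{-k\nu}\cos(2^kh^{(1)})$, where $h^{(1)}$ is the first coordinate of $h$ and $0<\nu<1$.

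**Table 1.** Remainders given by Theorem 3.1.

| Correlation at $h\neq0$, up to a factor | Class | Remainder |
|---|---|---|
| exponential or Ornstein–Uhlenbeck | $\mathcal H(\alpha,s)$, any $\alpha\neq s$ | $O(N^{-2+\eta})$ for any chosen $\eta>0$ |
| spherical | $\mathcal H(3,2)$ | $O(N^{-5/3})$ |
| $(1+\lvert h\rvert^2)^{-1-\alpha/2}$ | $\mathcal H(\alpha,\alpha+1)$ | $O(N^{-1-\alpha/(\alpha+1)})$ |
| spherical times $w_\nu$ | $\mathcal V(\nu)$ | $O(N^{-1-(1+\nu)/(2+\nu)})$ |

In every row, with $\Sigma$ known, the leading term is (3.19), although the rule does not use the form of the correlation function.

Class averages do not attain this term in general. Take the spherical model with range $3$, now without nugget. In each class, let half of the sites form well separated unit squares of four sites, and let the other half be isolated. The eigenvalues of $C_l$ exceed $0.3$, so (A) again holds. On the squares the row sums of $C_l$ equal

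$$\lambda=1+2\rho(1)+\rho(\sqrt2)\approx2.382 .$$

Hence $c_l=N_l(1+1/\lambda)/2$, whereas the class average has covariance $(1+\lambda)\Sigma/(2N_l)$. By Lemma 3.1 and Theorem 3.1(i), the ratio of the regret of the rule based on class averages to that of the rule based on (3.11) tends to $(1+\lambda)^2/(4\lambda)\approx1.20$.
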